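\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{{\cal A}} \newcommand{\cB}{{\cal B}}
\newcommand{\cD}{{\cal D}} \newcommand{\cN}{{\cal N}}
\newcommand{\cU}{{\cal U}} \newcommand{\Id}{{\sf I}}
\newcommand{\bX}{{\bf X}} \newcommand{\bY}{{\bf Y}} \newcommand{\bZ}{{\bf Z}}
\newcommand{\bT}{{\bf T}} \newcommand{\bW}{{\bf W}} \newcommand{\bV}{{\bf V}}
\newcommand{\bA}{{\bf A}} \newcommand{\bx}{{\bf x}} \newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}

\begin{document}
\title{Minimax Optimality of Xie's Compress-and-Forward Scheme on Compound Gaussian Primitive Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compress-and-forward scheme of (Xie, 2009) lets a relay compress without knowing the channel. It is shown that no code has a smaller worst-case gap to the cut-set bound. The setting is a real Gaussian channel with independent noises, an input covariance constraint, and finitely many states, where the state is known at the destination but not at the source. The relay has $m$ antennas and a noiseless link of rate $R_1$, and the other two nodes may have any number of antennas. The worst-case gap is exactly $\frac m2\log_2(2-2^{-2R_1/m})$, even if the relay is told the state. For parallel relays, the gaps add. If only the direct channel is uncertain, the worst-case gap over all link rates is determined for every bound on the relays' signal-to-noise ratios. It increases to $\frac12\log_2\frac{1+\sqrt5}2\approx0.347$ bit per relay antenna.
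\end{abstract}

\section{Introduction}

In the relay channel of \cite{van71}, a third node listens to the source and assists the destination. The channel is called {\it primitive} when this assistance travels over a separate noiseless link, whose rate we denote by $R_1$. In the compress-and-forward scheme of \cite{covelg79}, the relay describes its observation $Y_1$ by a variable $\hat Y_1$. The destination, which observes $Y$, recovers $\hat Y_1$ before it decodes the input $X$, and this requires
\begin{equation}
\label{constraint}
R_1>I(Y_1;\hat Y_1|Y).
\end{equation}
Xie \cite{xie09} removed this step. When $Y$ and $Y_1$ are independent given $X$, the resulting rate is
\begin{equation}
\label{xie}
R<\min\{I(X;\hat Y_1,Y),\; I(X;Y)+R_1-I(Y_1;\hat Y_1|X)\},
\end{equation}
whether or not \eqref{constraint} holds. On a known channel, the two schemes have the same optimized rate \cite{emz06,wuxie13}. The advantage noted in \cite{xie09} is that a relay which need not check \eqref{constraint} need not know the channel from $X$ to $Y$.

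In this paper, we ask how much rate must be lost by communicating without channel knowledge, and whether some other code loses less than this one. We answer the question for Gaussian channels with independent noises and an input covariance constraint, where the channel matrices lie in a finite set and are unknown to the source. Let the relay have $m$ antennas. With a compression that depends only on $R_1/m$, the rate \eqref{xie} is within
\begin{equation}
\label{delta}
\Delta(m,R_1)=\frac m2\log\left(2-2^{-2R_1/m}\right)
\end{equation}
of the cut-set bound. This is a short calculation. Our main result is the converse: for every $m$ and $R_1$, no smaller gap can be guaranteed by any code, even if the relay knows both the codebook and the channel. For parallel relays, the exact worst-case gap is the sum of the terms \eqref{delta}. In particular, the familiar half bit per antenna that is lost by quantizing at the noise level cannot be saved in general.

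What if the channel to the relay is known to all, and only the direct channel is uncertain? Then the source can prepare a layer for the relay to decode, and the loss is smaller. If the relay's signal-to-noise ratio is at most $P$, the worst-case gap over all link rates is exactly
\begin{equation}
\label{phi}
\frac m2\log\varphi(P),\qquad \varphi(P)=\frac12\left(1+\sqrt{1+\frac{4P}{1+P}}\right).
\end{equation}
As $P\to\infty$, $\varphi(P)$ increases to the golden ratio.

Constant gaps to the cut-set bound were established in \cite{adt11}, where Theorem 8.1 covers compound networks. For known channels, the gap was reduced to $0.63$ bit per node in \cite{nnc11} and to $0.5$ bit per node in \cite{ddf17}, and the effect of the quantization level was studied in \cite{kolte15}. In the other direction, a gap of $0.0535$ bit was shown in \cite{wuozg18} to be unavoidable on a known single-antenna primitive relay channel. Stronger converses followed in \cite{wbo19,egn22}, and for two relays in \cite{gll26}. To our knowledge, no matching upper and lower bounds on the worst-case gap of the compound channel have been given. Compress-and-forward is known to be optimal for conditionally independent observations when the relays are denied the codebook \cite{aguerri19}. We place no such restriction on the relays.

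Both converses rest on Courtade's strong entropy power inequality \cite{courtade18}. The scheme behind \eqref{phi} combines partial decoding with compression, as in \cite[Theorem 7]{covelg79} and \cite{leechung15}. The tension it resolves, that decoding constrains the source while compression wastes link rate on noise, was identified for a discrete diamond channel in \cite{kangulukus11}.

\section{The Single Relay Case}

All signals are real, logarithms are to base 2, $\Id$ is an identity matrix, and bold letters denote blocks of symbols. The channel is
$$
Y=G_\theta X+Z,\qquad Y_1=H_\theta X+Z_1,
$$
where $Y_1\in\mathbb R^m$, and $Z,Z_1$ are independent standard Gaussian vectors, drawn afresh at each time. The state $\theta$ belongs to a finite set and is fixed throughout the transmission. The dimensions of $X$ and $Y$ are arbitrary.

A code of length $N$ and rate $R$ has $\lceil2^{NR}\rceil$ codewords, which do not depend on $\theta$, each satisfying
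\begin{equation}
\label{power}
\frac1N\sum_{t=1}^Nx(t)x(t)^T\preceq\Id.
\end{equation}
The relay maps $\bY_1$ to an index $M$ with at most $2^{NR_1}$ values, and the destination decodes from $(\bY,M,\theta)$. A rate is achievable if the average error probability can be made to vanish in all states simultaneously.

Let $C$ be the capacity when the relay's map may not depend on $\theta$, and $C^+$ the capacity when it may. Let $C^*$ be the capacity of the worst state when all three nodes know it. The cut-set bound is
$$
\bar C=\min_\theta\min\{I(X;Y,Y_1),\;I(X;Y)+R_1\},
$$
evaluated with a standard Gaussian $X$, which maximizes every term under \eqref{power}. Thus
\begin{equation}
\label{order}
C\le C^+\le C^*\le\bar C.
\end{equation}

\begin{theorem}
\label{th1}
For every $m\ge1$ and $R_1>0$,
$$
\sup\,(\bar C-C)=\sup\,(C^*-C^+)=\Delta(m,R_1),
$$
where the suprema are over all channels of the above form. Every rate below $\bar C-\Delta(m,R_1)$ is achieved by the scheme \eqref{xie} with Gaussian inputs and
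\begin{equation}
\label{test}
\hat Y_1=Y_1+\hat Z_1/\sqrt\kappa,\qquad \kappa=1-2^{-2R_1/m},
\end{equation}
where $\hat Z_1$ is an independent standard Gaussian vector. Both suprema are approached with two states, $2m$ source antennas and $m$ destination antennas.
\end{theorem}

So the whole gap can be a true loss of capacity caused by the source's ignorance, and informing the relay does not reduce its worst-case value. We do not claim that $C=C^+$ on each individual channel.

By \eqref{order}, it suffices to bound $\bar C-C$ from above and $\sup(C^*-C^+)$ from below. We use one lemma for each. Write $\Delta=\Delta(m,R_1)=\frac m2\log(1+\kappa)$.

\begin{lemma}
\label{lemA}
Let $(X,V)$ be jointly Gaussian and independent of $(Z_1,\hat Z_1)$. Under \eqref{test}, in every state, $I(Y_1;\hat Y_1|X)=\Delta$ and
\begin{equation}
\label{replace}
I(X;\hat Y_1|V)\ge\min\{I(X;Y_1|V),\,R_1\}-\Delta.
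\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. Let $S$ be the conditional covariance of $H_\theta X$ given $V$, and let $s=\det(\Id+S)^{1/m}=2^{2I(X;Y_1|V)/m}$. The total noise in $\hat Y_1$ has variance $(1+\kappa)/\kappa$. By Minkowski's determinant inequality,
$$
I(X;\hat Y_1|V)+\Delta=\frac12\log\det\big(\Id+\kappa(\Id+S)\big)\ge\frac m2\log(1+\kappa s).
$$
Finally, $1+\kappa s=(1-\kappa)2^{2R_1/m}+\kappa s\ge\min\{2^{2R_1/m},s\}$.
\end{IEEEproof}

For the second lemma we need the following result \cite[Theorem 2]{courtade18}. Let $\bA$ and $\bW$ be independent random vectors in $\mathbb R^\nu$, with $\bW$ Gaussian, and let $\bA\to\bA+\bW\to M$ be a Markov chain. Then
\begin{equation}
\label{epi}
2^{\frac2\nu(h(\bA+\bW)-I(\bA;M))}\ge2^{\frac2\nu(h(\bA)-I(\bA+\bW;M))}+2^{\frac2\nu h(\bW)}.
\end{equation}
It implies that the better an input serves a strong receiver, the less a relay can forward about it.

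\begin{lemma}
\label{lemB}
Let $\bX\in\mathbb R^\nu$ have any distribution with $E\|\bX\|^2\le\nu$, and let $0<P<L$. Let $\bZ,\bZ_1$ be standard Gaussian vectors independent of $\bX$, and define $w\in(0,1]$ by
\begin{equation}
\label{w}
I(\bX;\sqrt L\,\bX+\bZ)=\frac\nu2\log\big(w(1+L)\big).
\end{equation}
If $\bY_1=\sqrt P\,\bX+\bZ_1$, $\bX\to\bY_1\to M$, and $I(\bY_1;M)\le\frac\nu2\log(1+P)$, then
\begin{equation}
\label{tradeoff}
I(\bX;M)\le\frac\nu2\log(1+P)-\frac\nu2\log\left(1-\frac PL+\frac{P}{1+P}\,w\right).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\lambda=P/L$ and $\bT=\sqrt L\,\bX+\bZ$. Without changing the law of $(\bX,\bY_1,M)$, we may take
$$
\bY_1=\sqrt\lambda\,\bT+\bW,
$$
where $\bW$ is independent Gaussian noise of covariance $(1-\lambda)\Id$, and $\bX\to\bT\to\bY_1\to M$. The power constraint and \eqref{w} give
$$
2^{\frac2\nu h(\bY_1)}\le2\pi e(1+P),\qquad 2^{\frac2\nu h(\sqrt\lambda\bT)}=2\pi e\,\lambda(1+L)w\ge2\pi e\,Pw.
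$$
Apply \eqref{epi} with $\bA=\sqrt\lambda\,\bT$, use $I(\bX;M)\le I(\bT;M)$, and divide by $2\pi e$. We obtain
$$
(1+P)\,2^{-\frac2\nu I(\bX;M)}\ge\frac{Pw}{1+P}+1-\lambda,
$$
which is \eqref{tradeoff}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
For the test channel \eqref{test}, a rate that satisfies \eqref{xie} in every state is achievable without the relay knowing $\theta$. This is a special case of Lemma \ref{lemC}, which is proved independently below. By Lemma \ref{lemA} with $V=Y$, both terms in \eqref{xie} are at least $\bar C-\Delta$. Hence $\bar C-C\le\Delta$.

For the converse, let $P=2^{2R_1/m}-1$, so that $P/(1+P)=\kappa$, and let $L>P$. Split the input as $X=(X',X'')$, with $m$ antennas in each part. The relay hears one part and the destination hears the other:
\begin{equation}
\label{swap}
\begin{array}{lll}
\theta=1:&\quad Y_1=\sqrt P\,X'+Z_1,&\quad Y=\sqrt L\,X''+Z;\\[2pt]
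\theta=2:&\quad Y_1=\sqrt P\,X''+Z_1,&\quad Y=\sqrt L\,X'+Z.
\end{array}
\end{equation}
A source that knows $\theta$ can use two independent codes, one of which the relay decodes and forwards. Therefore
$$
C^*=\bar C=R_1+\frac m2\log(1+L).
$$

Now take any reliable sequence of codes of rate $R$, where the relay may know $\theta$. Define $w'$ and $w''$ by \eqref{w} for $\bX'$ and $\bX''$, with $\nu=Nm$. These numbers depend only on the codebook, and so are the same in both states. Since $M$ and $\bY$ are independent given $\bX$, Fano's inequality in state 1 gives
$$
NR-o(N)\le I(\bX;M)+I(\bX;\bY)=I(\bX';M)+I(\bX'';\bY).
$$
Lemma \ref{lemB}, applied here and in the same way in state 2, yields
\begin{align}
R&\le C^*-\frac m2\log\frac{1-P/L+\kappa w'}{w''}+o(1),\label{s1}\\
R&\le C^*-\frac m2\log\frac{1-P/L+\kappa w''}{w'}+o(1).\label{s2}
\end{align}
Because $w',w''\le1$, the product of the two fractions is
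\begin{equation}
\label{product}
\left(\frac{1-P/L}{w'}+\kappa\right)\left(\frac{1-P/L}{w''}+\kappa\right)\ge\left(1+\kappa-\frac PL\right)^2.
\end{equation}
Averaging \eqref{s1} and \eqref{s2}, we get $C^*-C^+\ge\frac m2\log(1+\kappa-P/L)$. This tends to $\Delta$ as $L\to\infty$.
\end{IEEEproof}

It matters here that $\hat Y_1$ is not decoded first. Indeed, $I(Y_1;\hat Y_1|Y)=I(X;\hat Y_1|Y)+\Delta$, so the proof of Lemma \ref{lemA} shows that \eqref{test} violates \eqref{constraint} in every state with $I(X;Y_1|Y)\ge R_1$.

The converse does not need the link to be noiseless. In \eqref{swap}, let the relay transmit $X_1\in\mathbb R^m$, with unit power per antenna, as a function of its past observations. Let $m$ further destination antennas receive $\sqrt P\,X_1$ in standard Gaussian noise. If $M$ denotes the block received on these antennas, then $I(\bY_1;M)\le NR_1$, and the proof is unchanged. The value of $C^*$ is also unchanged, by blockwise decode-and-forward. Thus the same loss occurs on ordinary full-duplex Gaussian relay channels with multiple antennas.

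\section{Extension to Multiple Relays}

Now let there be a set $\cN=\{1,\ldots,n\}$ of parallel relays. Relay $i$ observes
$$
Y_i=H_{i,\theta}X+Z_i\in\mathbb R^{m_i},
$$
and sends an index $M_i$ over its own noiseless link of rate $R_i$. All noises are independent standard Gaussian vectors. The capacities $C$, $C^+$ and $C^*$ are defined as before. Writing $Y_\cA=\{Y_i,i\in\cA\}$, and similarly for other variables, the cut-set bound is
\begin{equation}
\label{cutset}
\bar C=\min_\theta\min_{\cA\subseteq\cN}\Big\{I(X;Y,Y_\cA)+\sum_{i\notin\cA}R_i\Big\},
\end{equation}
with a standard Gaussian $X$. The ordering \eqref{order} still holds.

\begin{theorem}
\label{th2}
For all $m_1,\ldots,m_n\ge1$ and $R_1,\ldots,R_n>0$,
$$
\sup\,(\bar C-C)=\sup\,(C^*-C^+)=\sum_{i\in\cN}\Delta(m_i,R_i),
$$
where the suprema are over all channels of the above form. This gap is guaranteed when each relay uses \eqref{test} with its own $\kappa_i=1-2^{-2R_i/m_i}$. Both suprema are approached with two states.
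\end{theorem}

\begin{IEEEproof}
Write $\Delta_i=\Delta(m_i,R_i)$. Lemma \ref{lemC} below, with every $U_i$ constant, gives the compound form of the multiple-relay rate of \cite{xie09}:
\begin{equation}
\label{multi}
C\ge\min_\theta\min_{\cA\subseteq\cN}\Big\{I(X;Y,\hat Y_\cA)+\sum_{i\notin\cA}(R_i-\Delta_i)\Big\}.
\end{equation}
If $V$ consists of $Y$ and of observations, compressed or not, of relays other than $i$, then \eqref{replace} gives
\begin{equation}
\label{step}
I(X;V,\hat Y_i)\ge\min\{I(X;V,Y_i),\;I(X;V)+R_i\}-\Delta_i.
\end{equation}
Apply this to the relays in $\cA$, one at a time. Each step costs $\Delta_i$, and either replaces $\hat Y_i$ by $Y_i$ or moves relay $i$ to the other side of the cut. We end with one of the terms in \eqref{cutset}, less $\sum_{i\in\cN}\Delta_i$. Hence $\bar C-C\le\sum_i\Delta_i$.

For the converse, place $n$ copies of \eqref{swap} side by side, with a common state $\theta\in\{1,2\}$. Copy $i$ has dimension $m_i$ and $P_i=2^{2R_i/m_i}-1$, and $L>\max_iP_i$. Then $C^*=\sum_i\big(R_i+\frac{m_i}2\log(1+L)\big)$. Let $V_i$ be the destination's observation in copy $i$. The $2n$ variables $M_i,\bV_i$ are independent given $\bX$, so in each state
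\begin{equation}
\label{fano}
NR-o(N)\le\sum_iI(\bX;M_i,\bV_i)\le\sum_i\big(I(\bX;M_i)+I(\bX;\bV_i)\big).
\end{equation}
Bound each summand by Lemma \ref{lemB}, average over the two states, and use \eqref{product} for each $i$. This gives
$$
C^*-C^+\ge\sum_i\frac{m_i}2\log\left(1+\kappa_i-\frac{P_i}L\right),
$$
and it remains to let $L\to\infty$.
\end{IEEEproof}

\section{Further Improvement with Known Source-Relay Channels}

In \eqref{swap}, the source does not know which antennas the relay hears. If only $G_\theta$ is uncertain, partial decoding at the relays improves the worst case, and the best possible guarantee is as follows.

\begin{theorem}
\label{th3}
Fix $m_1,\ldots,m_n\ge1$ and $P_1,\ldots,P_n>0$. Consider all link rates $R_i>0$, and all channels in which $H_{i,\theta}=H_i$ does not depend on $\theta$ and $H_iH_i^T\preceq P_i\Id$. Over this class,
$$
\sup\,(\bar C-C)=\sup\,(C^*-C^+)=\sum_{i\in\cN}\frac{m_i}2\log\varphi(P_i),
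$$
with $\varphi$ as in \eqref{phi}. Without the bounds $P_i$, both suprema equal $\frac12\log\frac{1+\sqrt5}2$ times $\sum_im_i$.
\end{theorem}

We first prove the coding lemma used in all three theorems. Its rate has the form of \cite[Theorem 1]{leechung15}, which concerns a known channel and imposes additional covering constraints. We avoid these constraints by reweighting the random codebook. The compression step is the likelihood encoder of \cite{song16}.

\begin{lemma}
\label{lemC}
Let $X$, $\hat Z_i$ and $\tilde Z_i$ be independent standard Gaussian vectors, independent of the channel noises. Let $\hat Y_i=Y_i+\sqrt{q_i}\,\hat Z_i$, with $q_i>0$. Let each $U_i$ be either a constant or, provided $H_{i,\theta}=H_i$ for all $\theta$, of the form $U_i=H_iX+\sqrt{b_i}\,\tilde Z_i$, with $b_i>0$. Put $a_i=I(Y_i;\hat Y_i|X)$, $\delta_i=I(X;U_i|Y_i)$, and
$$
F_\theta(\cA,\cB)=I(X;Y,U_\cA,\hat Y_\cB)-\sum_{i\in\cA}\delta_i+\sum_{i\notin\cB}(R_i-a_i).
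$$
Then $C\ge\min_\theta\min_{\cB\subseteq\cA\subseteq\cN}F_\theta(\cA,\cB)$.
\end{lemma}

\begin{IEEEproof}
Fix a positive $R$ below this minimum. By continuity, it stays below when the covariance of $X$ is reduced to $(1-\eta)\Id$ for a small $\eta>0$, and we use this input from now on. Let $\epsilon>0$ be small. The letter $p$ denotes the i.i.d.\ densities of blocks; a constant $U_i$ has a one-point alphabet. The Markov chain $U_i\to X\to Y_i\to\hat Y_i$ gives
\begin{equation}
\label{ids}
\delta_i=I(X;U_i)-I(U_i;Y_i),\qquad a_i=I(Y_i;\hat Y_i|U_i)-I(X;\hat Y_i|U_i).
\end{equation}

{\it Source codebook.} Let $J_i=\lceil2^{N(I(U_i;Y_i)-\epsilon)}\rceil$. Let $\mu$ be the law of an array $\cU=\{\bu_i(l_i):i\in\cN,\ l_i\le J_i\}$ whose entries are independent, with densities $p(\bu_i)$. For $l=(l_1,\ldots,l_n)$, define
$$
\rho(\bx,l)=p(\bx)\prod_i\frac{p(\bu_i(l_i)|\bx)}{J_i\,p(\bu_i(l_i))},\qquad \Lambda=\sum_l\int\rho(\bx,l)\,d\bx.
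$$
Then $E_\mu\Lambda=1$. Draw $\cU$ from the law $\Lambda\,d\mu$, so that
\begin{equation}
\label{small}
\Pr\{\Lambda<2^{-N\epsilon}\}\le2^{-N\epsilon}.
\end{equation}
Given $\cU$, draw a pair $(\bx(j),l(j))$ from $\rho/\Lambda$, independently for each message $j$. None of this depends on $\theta$.

Suppose message 1 is sent, and write $(\bx,l)$ for its pair. The joint law of $(\cU,\bx,l)$ is $\rho\,d\mu$. That is, $\bx$ is i.i.d., $l$ is uniform, each $\bu_i(l_i)$ is drawn from $p(\bu_i|\bx)$, and the other entries of $\cU$ are independent with their original densities. A codeword that violates \eqref{power} is transmitted as zero. By the law of large numbers, this happens to $\bx$ with vanishing probability, and we ignore it.

{\it Relay operation.} Relay $i$ first decodes $l_i$. By the joint law just described and the choice of $J_i$, the usual random coding argument shows that it succeeds with probability tending to one.

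The remaining steps depend on $\theta$ only through the law of $(U_i,Y_i)$. If $U_i$ is not constant, this law is the same in all states. Otherwise it is one of finitely many centered Gaussian laws. The relay then keeps one compression code for each, and identifies the right one from its sample covariance, again with probability tending to one. We may thus assume that every relay uses the correct index and the correct code.

Let $K_i=\lceil2^{N(I(Y_i;\hat Y_i|U_i)+\epsilon)}\rceil$. For each $l_i'\le J_i$, draw $K_i$ independent sequences $\hat\by_i(l_i',k)$ from $p(\hat\by_i|\bu_i(l_i'))$. Assign each pair $(l_i',k)$ independently and uniformly to one of $\lfloor2^{NR_i}\rfloor$ bins. The relay chooses $k_i=k$ with probability proportional to
$$
r_k=\frac{p(\hat\by_i(l_i,k)|\by_i)}{p(\hat\by_i(l_i,k)|\bu_i(l_i))},
$$
and sends the bin of $(l_i,k_i)$.

For the analysis, replace the weights $r_k/\sum_{k'}r_{k'}$ by $r_k/K_i$. This defines a new joint law, under which $k_i$ is uniform, the selected sequence is drawn from $p(\hat\by_i|\by_i)$, and the other sequences keep their original law. Its total variation distance from the true law is $\frac12E|K_i^{-1}\sum_kr_k-1|$. Given $(\bu_i(l_i),\by_i)$, the $r_k$ are i.i.d.\ with mean one. Truncating them at $\tau=2^{N(I(Y_i;\hat Y_i|U_i)+\epsilon/2)}$ gives
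$$
E\Big|\frac1{K_i}\sum_kr_k-1\Big|\le\sqrt{\frac\tau{K_i}}+2\Pr\left\{\frac{p(\hat\bY_i|\bY_i)}{p(\hat\bY_i|{\bf U}_i)}>\tau\right\},
$$
where the probability is under the i.i.d.\ joint law. Both terms vanish. We may therefore use the new law for all relays.

{\it Decoding.} Call a tuple $(\bx,\by,\bu_\cN,\hat\by_\cN)$ typical if, for each of its subtuples, $-\frac1N\log p$ is within $\epsilon$ of its mean. Message $j$ passes if there are indices $k_i'$ such that every $(l_i(j),k_i')$ lies in the bin received from relay $i$, and
$$
\Big(\bx(j),\ \by,\ \{\bu_i(l_i(j))\}_{i\in\cN},\ \{\hat\by_i(l_i(j),k_i')\}_{i\in\cN}\Big)
$$
is typical. The destination outputs the unique message that passes, if there is one. Message 1 passes with probability tending to one.

For $j\ne1$, the pair $(\bx(j),l(j))$ is independent of everything else given $\cU$. By \eqref{small}, we need only consider $\Lambda\ge2^{-N\epsilon}$. Then, at any point $(\bx',l')$ that belongs to a typical tuple, its density satisfies
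$$
\rho(\bx',l')/\Lambda\le p(\bx')\,2^{N(\sum_i\delta_i+O(\epsilon))}.
$$
At the cost of this exponential factor, we may replace $\bx(j)$ by an independent i.i.d.\ sequence and take a union bound over all $(l',k')$.

Classify these indices by $\cA=\{i:l_i'=l_i\}$ and $\cB=\{i\in\cA:k_i'=k_i\}$. Each class has at most $\prod_{i\notin\cA}J_i\prod_{i\notin\cB}K_i$ members. For each member, the bins match with probability $\prod_{i\notin\cB}\lfloor2^{NR_i}\rfloor^{-1}$, independently of the sequences. The tuple being tested has density
$$
p(\bx')\,p(\by,\bu_\cA,\hat\by_\cB)\prod_{i\notin\cA}p(\bu_i)\prod_{i\notin\cB}p(\hat\by_i|\bu_i).
$$
Under the i.i.d.\ joint law, $Y$ and all the $U_i$ and $\hat Y_i$ are independent given $X$. Comparing the two densities on the typical set, we find that the tuple is typical with probability at most $2^{-N(D-O(\epsilon))}$, where
$$
D=I(X;Y,U_\cA,\hat Y_\cB)+\sum_{i\notin\cA}I(X;U_i)+\sum_{i\notin\cB}I(X;\hat Y_i|U_i).
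$$
Summed over all $j\ne1$, the contribution of the class therefore has exponent at most
$$
R+\sum_i\delta_i+\sum_{i\notin\cA}I(U_i;Y_i)+\sum_{i\notin\cB}\big(I(Y_i;\hat Y_i|U_i)-R_i\big)-D+O(\epsilon).
$$
By \eqref{ids}, this equals $R-F_\theta(\cA,\cB)+O(\epsilon)$, which is negative for small $\epsilon$.

The expected error probability thus vanishes in each state, and so does its sum over the finitely many states. Some fixed choice of the codebooks and of the relays' randomness is then reliable in all states.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
Write $\varphi_i=\varphi(P_i)$, $\sigma_i=P_i/(1+P_i)$ and $g_i=\frac{m_i}2\log\varphi_i$. Then
\begin{equation}
\label{quad}
1<\varphi_i<2,\qquad 1+\sigma_i/\varphi_i=\varphi_i.
\end{equation}

{\it Achievability.} The relays that decode are those in
$$
\cD=\Big\{i:\ R_i\ge\frac{m_i}2\log\frac1{2-\varphi_i}\Big\}.
$$
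A relay $i\notin\cD$ uses \eqref{test} with a constant $U_i$. By \eqref{delta}, it has $a_i=\Delta(m_i,R_i)<g_i$. For $i\in\cD$, take
$$
U_i=H_iX+\sqrt{\varphi_i}\,\tilde Z_i,\qquad \hat Y_i=Y_i+\hat Z_i/\sqrt{\varphi_i-1}.
$$
This choice has three properties.

i) The variables $U_i$ and $\hat Y_i$ are observations of $H_iX$ in independent noises, whose inverse variances are $1/\varphi_i$ and $(\varphi_i-1)/\varphi_i$. These add to one. Hence the pair has a sufficient statistic of the form $H_iX$ plus standard Gaussian noise, and in the first term of $F_\theta$ it can be replaced by $Y_i$.

ii) We have $a_i=g_i$. Also, the covariance of $H_iX$ given $Y_i$ is at most $\sigma_i\Id$, so by \eqref{quad},
$$
\delta_i\le\frac{m_i}2\log(1+\sigma_i/\varphi_i)=g_i.
$$

iii) By i), $I(X;\hat Y_i|U_i)=I(X;Y_i)-I(X;U_i)$. The function $(1+t)/(1+t/\varphi_i)$ is increasing in $t$, and the eigenvalues of $H_iH_i^T$ are at most $P_i$. Therefore
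$$
I(X;\hat Y_i|U_i)\le\frac{m_i}2\log\frac{1+P_i}{1+P_i/\varphi_i}=\frac{m_i}2\log\frac1{\varphi_i(2-\varphi_i)}\le R_i-a_i.
$$
The equality uses $1-\sigma_i+\sigma_i/\varphi_i=\varphi_i(2-\varphi_i)$, which follows from \eqref{quad}.

Now consider $F_\theta(\cA,\cB)$ and a relay $i\in\cA\setminus\cB$. If $i\notin\cD$, removing it from $\cA$ changes nothing. If $i\in\cD$, adding it to $\cB$ changes the value by
$$
I(X;\hat Y_i|Y,U_\cA,\hat Y_\cB)-(R_i-a_i)\le I(X;\hat Y_i|U_i)-(R_i-a_i)\le0,
$$
by conditional independence given $X$ and by iii). So the minimum is attained with $\cB=\cA$. By i),
$$
F_\theta(\cA,\cA)=I(X;Y,Y_{\cA\cap\cD},\hat Y_{\cA\setminus\cD})-\sum_{i\in\cA\cap\cD}\delta_i+\sum_{i\notin\cA}(R_i-a_i).
$$
Apply \eqref{step} to the relays in $\cA\setminus\cD$. We reach one of the terms in \eqref{cutset}, and each relay has been charged exactly once, by $\delta_i$, $a_i$ or $\Delta(m_i,R_i)$. Each charge is at most $g_i$. Lemma \ref{lemC} gives $\bar C-C\le\sum_ig_i$.

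{\it Converse.} Let $R_i=\frac{m_i}2\log(1+P_i)$ and $L>\max_iP_i$. For each $i$, the source has two inputs $X_i',X_i''\in\mathbb R^{m_i}$, and relay $i$ always observes $Y_i=\sqrt{P_i}\,X_i'+Z_i$. The state is $\theta\in\{1,2\}^n$, and $Y=(V_1,\ldots,V_n)$, where
$$
V_i=\begin{cases}\sqrt{L-P_i}\;X_i'+Z_i',&\theta_i=1,\\[3pt]
\sqrt{(L-P_i)/(1+P_i)}\;X_i''+Z_i',&\theta_i=2,\end{cases}
$$
and the $Z_i'$ are independent standard Gaussian noises. If the state is known, part $i$ supports the rate $\frac{m_i}2\log(1+L-P_i)$ by direct transmission when $\theta_i=1$. It supports $\frac{m_i}2\log(1+L)$ with a decoding relay when $\theta_i=2$. Hence
\begin{equation}
\label{informed}
C^*\ge\sum_i\frac{m_i}2\log(1+L-P_i).
\end{equation}

For any codebook, define $w_i$ by \eqref{w} for $\bX_i'$. If $\theta_i=1$, then $Y_i$ and $V_i$ together amount to one observation of $X_i'$ with signal-to-noise ratio $L$, so
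$$
I(\bX;M_i,\bV_i)\le I(\bX_i';\bY_i,\bV_i)=\frac{Nm_i}2\log\big(w_i(1+L)\big).
$$
If $\theta_i=2$, then $I(\bX_i'';\bV_i)\le\frac{Nm_i}2\log\frac{1+L}{1+P_i}$, and Lemma \ref{lemB} gives
$$
I(\bX;M_i,\bV_i)\le I(\bX_i';M_i)+I(\bX_i'';\bV_i)\le\frac{Nm_i}2\log\frac{1+L}{1-P_i/L+\sigma_iw_i}.
$$
Both bounds hold even if the relays know $\theta$. Choose $\theta_i=1$ if $w_i\le1/\varphi_i$, and $\theta_i=2$ otherwise. By \eqref{quad}, in either case the bound is at most $\frac{Nm_i}2\log\frac{1+L}{\varphi_i-P_i/L}$. The first inequality of \eqref{fano}, in this state, yields
$$
C^+\le\sum_i\frac{m_i}2\log\frac{1+L}{\varphi_i-P_i/L}.
$$
Subtracting this from \eqref{informed} and letting $L\to\infty$ shows that $\sup(C^*-C^+)\ge\sum_ig_i$. The last statement of the theorem follows because $\varphi(P)$ increases to $(1+\sqrt5)/2$.
\end{IEEEproof}

Unlike Theorem \ref{th1}, Theorem \ref{th3} takes a supremum over the link rates. For one relay with a fixed $R_1$ and an arbitrary known $H_1$, the proofs above place the worst-case gap between $\frac m2\log\frac{1+\sqrt{1+4\kappa}}2$ and $\frac m2\log\min\{1+\kappa,\frac{1+\sqrt5}2\}$. Its exact value is not determined here.

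\end{document}
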